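\documentclass[journal,a4paper,onecolumn]{IEEEtran}

\usepackage[numbers,sort&compress,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Age of Information: Exactly Optimal Scheduling of Stochastic Arrivals Is \#P-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Age of information} measures how stale the information held by a user is. We study a base-station without buffers that updates at most one of $N$ users per slot over a noiseless channel. Arrivals are independent Bernoulli processes with rates in $(0,1)$, and the objective is the unweighted long-run average total age. For rational rates written in binary, we prove that finding the decision of an age-optimal stationary algorithm is \#P-hard. This holds even if all rates exceed $3/5$, the current ages are a permutation of $1,\dots,N$, and every user has a packet. Computing the minimum average age to exponential precision is also \#P-hard. In addition, we determine when the Whittle index algorithm is exactly optimal: equal rates, known to be sufficient, are necessary. Its loss in total age is nevertheless at most $24/p_{\min}^2$ for every $N$, where $p_{\min}$ is the smallest rate.
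\end{abstract}

\section{Introduction}
Many network applications need recent information more than they need a large amount of it. The \textit{age of information} \cite{kaul}, the time since the generation of the newest packet that a user holds, expresses this requirement. When several users share a channel, their ages depend on the order in which they are served.

A basic model of this problem is the no-buffer broadcast network. A packet for user $i$ reaches a base-station (BS) with probability $p_i$ in each slot. The BS sends at most one packet and drops the others. Using the method of Whittle \cite{whittle}, Hsu \cite{hsu} derived the index
\begin{align}
I_i(x)=\frac{x^2}{2}-\frac{x}{2}+\frac{x}{p_i} \label{eq:index}
\end{align}
for a user that has age $x$ and a new packet. Serving the largest index was nearly optimal in simulations, and \cite{hsu} closes by asking for a regime in which it is optimal. Hsu, Modiano, and Duan \cite{hmd} showed that equal rates form such a regime.

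Behind that question lies a more basic one: can \textit{any} low-complexity algorithm be age-optimal? The usual reason for accepting a heuristic is that general restless bandits are PSPACE-hard \cite{pt}. That result does not apply to this network, which has no weights, deadlines, packet lengths, or interference graph. Round robin solves its deterministic version, and oldest-first solves its equal-rate version. It was thus conceivable that a better index, or some other efficient rule, would solve it for all rates. We show that unequal arrival rates alone make the problem intractable.

\subsection{Contributions}
All results concern independent arrivals with rates in $(0,1)$ and the unweighted total age.

Our main result, Theorem~\ref{thm:hard}, is that computing one decision of an age-optimal stationary algorithm is \#P-hard under Turing reductions, for rates written in binary. The decision is requested in an ordinary state: the ages are a permutation of $1,\dots,N$ and every user has a packet. Hence, unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$, no stationary rule computable in polynomial time from the rates and the state is age-optimal in all networks. Computing the minimum average age within $2^{-k}$, with $k$ in unary, is \#P-hard as well.

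The reduction uses one user with a rate near $0.618$ and many users with rates near one. The latter are served in a cyclic order, which is slowly shuffled by their rare missing packets. We tune the first rate so that two decisions nearly tie. The choice between them slightly changes the speed of the shuffling, so the BS has to compare the present order with an average over all orders. We solve the problem to first order in closed form and show that this average encodes a knapsack count.

We also answer the question of \cite{hsu}. The Whittle index algorithm is age-optimal only if all rates are equal (Theorem~\ref{thm:regime}). Its additive loss is at most $24/p_{\min}^2$ (Theorem~\ref{thm:gap}), so it is asymptotically optimal on a single channel whenever $Np_{\min}\to\infty$. In the networks of our reduction it is within $67$ of an optimum of order $N^2$. The hardness thus concerns exact optimality, and does not exclude good approximations.

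\subsection{Related works}
The model and its switch-type optimal policies are studied in \cite{hsu,hmd}, and \cite{nino} extends the index to unreliable channels and general costs. Multiplicative guarantees for related networks appear in \cite{kadota,km}. The works \cite{maatouk,kriouile} prove asymptotic optimality of a Whittle policy under additional assumptions, with the number of channels proportional to $N$.

The hardness results for age scheduling that we know of rest on deterministic combinatorial features. These include finite batches of time-stamped packets \cite{he,kuo}, weights and service costs \cite{barnoy}, and individual age limits, as in pinwheel scheduling \cite{kleinberg,fotakis}. None of these is available here. Closest in spirit are the recent \#P-hardness results for unweighted stochastic jobs on parallel machines \cite{moseley,hwang} and for optimal online selection \cite{teng}. Those are finite-horizon problems in which the reduction can choose job sizes or values. In our problem only the arrival probabilities can be chosen, and the instance has to be encoded in the steady state.

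We use the vanishing-discount method \cite{sennott}, the standard relation between age and inter-delivery times (see, e.g., \cite{kadota}), and the idea of two-time-scale expansions for controlled Markov chains \cite{dq}. All estimates that we need are proved below.

\section{System overview}

\subsection{Network model}
A BS serves users $1,\dots,N$, $N\ge 2$, in slots $t=0,1,\dots$. Let $\Lambda_i(t)=1$ if a packet for user $i$ arrives in slot $t$, and $\Lambda_i(t)=0$ otherwise. These variables are independent, with $P[\Lambda_i(t)=1]=p_i\in(0,1)$. After seeing the arrivals, the BS either updates one user that has a packet or idles. Unsent packets are lost.

\subsection{Age of information model}
Let $X_i(t)$ be the age of user $i$ before the decision in slot $t$. Then $X_i(t+1)=1$ if user $i$ is updated, and $X_i(t+1)=X_i(t)+1$ otherwise. As in \cite{hsu,hmd}, the \textit{state} $\bX(t)$ lies in the set $\mathcal{X}$ of vectors of distinct positive integers. We write $|\cdot|$ for the sum of the entries of a nonnegative vector, and $\bx^{[i]}$ for the successor of $\bx$ under decision $i$, where $i=0$ means idling. The \textit{served age} $T(t)$ is the age of the user updated in slot $t$, with $T(t)=0$ in an idle slot.

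\subsection{Problem formulation}
The \textit{average age} of a scheduling algorithm is
\begin{align*}
\limsup_{t\to\infty}\frac{1}{t}\sum_{s=0}^{t-1}E|\bX(s)|.
\end{align*}
Its infimum over all causal algorithms is $J^*$, and an algorithm attaining $J^*$ is \textit{age-optimal}. An algorithm is \textit{stationary} if its decision is a fixed function of the current state and arrivals. The \textit{Whittle index algorithm} updates a user maximizing (\ref{eq:index}) among those with packets, with any fixed rule for ties.

By a \textit{steady state} of a stationary algorithm we mean an invariant distribution with all moments finite. Suppose that the algorithm is \textit{non-idling}, i.e., it idles only when there is no packet. Then each user is updated whenever it alone has a packet. The ages therefore have geometric tails, and $N$ suitable consecutive slots erase the initial state. So there is a unique steady state, and its mean total age is the average age.

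\section{Optimality of the Whittle index algorithm}
We first describe the age-optimal stationary algorithms. We then find the rates for which the Whittle index algorithm is one of them, and bound its loss for all rates.

\subsection{Characterizing an age-optimal algorithm}

\begin{lemma}\label{lem:acoe}
There is a function $h^*$ on positive integer vectors, with $0\le h^*(\bx)\le M|\bx|$ for a constant $M$ depending on the rates, such that
\begin{align}
J^*+h^*(\bx)=|\bx|+E\Bigl[\min_i h^*(\bx^{[i]})\Bigr], \label{eq:acoe}
\end{align}
where the minimum is over the available decisions. Moreover:
\begin{enumerate}
\item $h^*$ is invariant under exchanging users with equal rates, and $h^*(\bx')-h^*(\bx)\ge\sum_i (x_i'-x_i)/p_i$ whenever $\bx'\ge\bx$.
\item A stationary algorithm is age-optimal if and only if it attains the minimum in (\ref{eq:acoe}) for every $\bx\in\mathcal{X}$ and every arrival vector. Such an algorithm is non-idling.
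\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_\beta$ be the minimum $\beta$-discounted total age. From $\bx$, copy the decisions that are optimal from $\bx'\ge\bx$ under the same arrivals. The age difference of user $i$ lasts at least until its first packet, so
\begin{align*}
V_\beta(\bx')-V_\beta(\bx)\ge\sum_i\frac{x_i'-x_i}{1-\beta(1-p_i)}.
\end{align*}
In particular, a discount-optimal algorithm is non-idling. Copying from $\bx$ the decisions that are optimal from the all-ones vector $\one$ therefore gives $0\le V_\beta(\bx)-V_\beta(\one)\le M|\bx|$, uniformly in $\beta$. Also, $(1-\beta)V_\beta(\one)$ is bounded. Passing to a subsequence $\beta\to1$ in the discounted optimality equation yields item 1 and (\ref{eq:acoe}), with some constant $\hat J$ in place of $J^*$.

Call $h^*(\bx^{[i]})-\min_jh^*(\bx^{[j]})$ the slack of decision $i$. Under any algorithm,
\begin{align*}
\sum_{s<t}E|\bX(s)|=t\hat J+h^*(\bX(0))-Eh^*(\bX(t))+\sum_{s<t}E[\text{slack in slot }s].
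\end{align*}
If the average age is finite, then $Eh^*(\bX(t))$ is bounded along a subsequence, so the average age is at least $\hat J$. An algorithm with no slack attains $\hat J$, and it is non-idling by item 1. Thus $\hat J=J^*$.

Conversely, let a stationary algorithm attain $J^*$. Along the above subsequence its average slack tends to zero, and the time-averaged laws of the state are tight. A limit of these laws is invariant, and there is no slack on its support. Hence the algorithm is non-idling on this closed set. Slots with at most one packet can then lead to any state of $\mathcal{X}$, so the support is all of $\mathcal{X}$.
\end{proof}

Integrating (\ref{eq:acoe}) shows that $E|\bX|\ge J^*$ in every steady state. The next lemma expresses this mean through the served age.

\begin{lemma}\label{lem:served}
In every steady state, $E[T]=N$ and $E|\bX|=\binom{N+1}{2}+\frac12E(T-N)^2$.
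\end{lemma}
\begin{proof}
In one slot, $|\bX|$ changes by $N-T$, and $\sum_i\binom{X_i}{2}$ changes by $|\bX|-\binom{T+1}{2}$. Both changes have mean zero.
\end{proof}

\subsection{Regime of optimality}

\begin{theorem}\label{thm:regime}
For rates in $(0,1)$, the Whittle index algorithm is age-optimal if and only if $p_1=\dots=p_N$.
\end{theorem}
\begin{proof}
Sufficiency is due to \cite{hmd}. It also follows from Lemma~\ref{lem:acoe}, since updating the oldest available user minimizes every symmetric increasing function of the next state.

Suppose that $p_i<p_j$, and fix $1<b<p_j/p_i$. Let users $i$ and $j$ have ages $\ell$ and $\lfloor b\ell\rfloor$, let the other ages be $1,\dots,N-2$, and let only $i$ and $j$ have packets. For large $\ell$, the index (\ref{eq:index}) selects $j$. Item 1 of Lemma~\ref{lem:acoe} gives $h^*(\bx^{[j]})\ge \ell/p_i$. From $\bx^{[i]}$, the BS may idle until user $j$ has a packet and then update it. Iterating (\ref{eq:acoe}) along these decisions and using $h^*(\bx)\le M|\bx|$ gives $h^*(\bx^{[i]})\le b\ell/p_j+O(1)$. For large $\ell$, decision $j$ therefore fails to attain the minimum in (\ref{eq:acoe}).
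\end{proof}

\subsection{Bounding the loss}

\begin{theorem}\label{thm:gap}
The average age $J_W$ of the Whittle index algorithm satisfies
\begin{align*}
\binom{N+1}{2}\le J^*\le J_W\le\binom{N+1}{2}+\frac{24}{p_{\min}^2}.
\end{align*}
\end{theorem}
\begin{proof}
The first inequality holds because the ages are distinct. For the last, work in steady state and put $p=p_{\min}$ and $\delta=1/p-1$. If $x_i>x_j+\delta$, then
\begin{align*}
2I_i(x_i)\ge(x_i+\tfrac12)^2-\tfrac14>(x_j+\delta+\tfrac12)^2-(\delta+\tfrac12)^2\ge2I_j(x_j).
\end{align*}
So $T$ is at least the largest age of a user with a packet, minus $\delta$. The $k$-th oldest user has age at least $N-k+1$. Given the past, $A=(N-T)^+$ is thus stochastically dominated by $G+\delta$, where $P[G=j]=p(1-p)^j$ for $j\ge0$. In particular, $EA^2\le5/p^2$.

Let $\nu$ be the number of users older than $N$ in slot $t$. It equals the number of ages $a\le N$ held by no user. For such an $a$, either slot $t-a$ was idle, and we set $j=a$, or its user was next updated in a slot $t-j$ with $1\le j<a$. In both cases $a=j+T(t-j)$. Hence $\nu\le\sum_{j=1}^N1\{A(t-j)\ge j\}$. Since $\sum_{j\ge1}P[G+\delta\ge j]\le2/p$, successive conditioning gives $E\nu\le2/p$ and $E[\nu(\nu-1)]\le4/p^2$. Therefore $E[\nu(\nu+1/p)]\le8/p^2$.

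Now let $B=(T-N)^+$, $y_i=(X_i-N)^+$, and $Y=\sum_iy_i$. Stationarity of $\sum_i\binom{y_i}{2}$ gives $EY=E\binom{B+1}{2}\ge EB^2/2$. Also, $B+\delta\ge y_i$ for each user with a packet. Thin the arrivals of the $\nu$ old users to rate $p$, and choose a surviving packet uniformly. For $\nu\ge1$ this shows that
\begin{align*}
E[(B+\delta)^2\mid\bX]\ge\frac{1-(1-p)^\nu}{\nu}\sum_iy_i^2\ge\frac{Y^2}{\nu(\nu+1/p)}.
\end{align*}
By the Cauchy--Schwarz inequality, $EY\le(\sqrt8/p)(\sqrt{EB^2}+1/p)$. Thus $s=p\sqrt{EB^2}$ satisfies $s^2\le2\sqrt8(s+1)$, and so $s^2\le43$. Lemma~\ref{lem:served} completes the proof, since $(T-N)^2=A^2+B^2$.
\end{proof}

\section{Hardness of age-optimal scheduling}
We now turn to the main result. We start with a network in which two decisions nearly tie, and assign a nonnegative \textit{regret} to each decision. We next encode a knapsack instance in the rates. We then solve the resulting problem to first order, bound the error, and read the knapsack count from one optimal decision.

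\subsection{A network with one slow user}
Let $N=n+1$ with $n\ge16$. One \textit{slow} user has rate $p\in(0.6,0.62)$, age $x$, and arrival indicator $\Lambda$. The other $n$ users are \textit{fast}. A fast user \textit{misses} in a slot if it has no packet, and the oldest fast user is the \textit{head}. Put
\begin{align}
r=1-p,\qquad\theta=\frac{nr-np^2-p}{p(np+r)},\qquad\gamma=\frac{1+r\theta}{n}. \label{eq:theta}
\end{align}
These numbers satisfy $\theta=r/p^2-1-\gamma/p$. The numerator of $\theta$ is positive at $p=0.6$ and negative at $p=0.62$. By bisection we can thus make $\theta$ positive and as small as we wish. We assume $0<\theta\le1/n$.

Let $f_1>\dots>f_n$ be the fast ages, and put $e_k=f_k+k-N$. This is the number of ages below $f_k$ held by no fast user, so $e_1\ge\dots\ge e_n\ge0$. We call $(x,e)$ the \textit{shape} of the state. Updating the slow user leads to $(1,e+\one)$. Updating the $k$-th oldest fast user leads to $(x+1,e^{(k)})$, where
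\begin{align*}
e^{(k)}=(e_1+1,\dots,e_{k-1}+1,e_{k+1},\dots,e_n,0).
\end{align*}
We treat idling as the case $k=n+1$, with $e_{n+1}=0$ and $e^{(n+1)}=e+\one$.

\begin{define}
For $x\ge1$, let $R_x$ be the shape $(x,e)$ in which the first $(N-x)^+$ entries of $e$ are one and the rest are zero. Let $R'=(1,(2,1,\dots,1))$. A state with one of these shapes is \textit{regular}. A decision is \textit{normal} if it updates the head, or updates the slow user at an age $x\ge n$. The BS \textit{defers} if it updates the head in shape $R_n$ although $\Lambda=1$.
\end{define}

In $R_x$ the fast ages are the $n$ smallest positive integers other than $x$. Hence $R_x$ has the smallest $e$ among the states with slow age $x$. In $R_n$ the ages are a permutation of $1,\dots,N$, and the head has age $N$.

Let $c(T)=(T-n)(T-n-1)/2$. We define a function $U(x,e)$ for $x\ge1$ and all nonnegative integer vectors $e$. For $x\ge N$, let $U(x,0)=E[c(x+G)-\gamma(G+1)]$, where $P[G=j]=pr^j$ for $j\ge0$. For the other arguments use the terminating recursion
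\begin{align}
\Delta(x,e)&=U(x+1,e^{(1)})-|e|-c(x),\nonumber\\
U(x,e)&=U(x+1,e^{(1)})-\gamma-p\,\Delta(x,e)^+. \label{eq:U}
\end{align}

\begin{lemma}\label{lem:U}
Eq.~(\ref{eq:U}) holds for all $(x,e)$. Moreover:
\begin{enumerate}
\item $\Delta(R_x)\le1-\binom{N-x+1}{2}\le-2$ for $x<n$; $\Delta(R_n)=\theta$; and $\Delta(R_x)\ge2$ for $x\ge N$.
\item If $e\le e'$, then $U(x,e')-U(x,e)$ and $\Delta(x,e)-\Delta(x,e')$ both lie in $[0,|e'|-|e|]$.
\item $0\le U(1,e+\one)\le|e|$, and $U(1,e+\one)=0$ if $e_n=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\ge n$, the moments of $G$ give
\begin{align*}
U(x+1,0)-c(x)=\frac{x-n-\gamma}{p}+\frac{r}{p^2}=1+\theta+\frac{x-n}{p}.
\end{align*}
This proves item 1 for $x\ge n$. For $x\ge N$, it also turns the identity $U(x,0)=-\gamma+pc(x)+rU(x+1,0)$ into (\ref{eq:U}). Next, $U(R_n)=1+r\theta-\gamma=\gamma(n-1)\le1$. Backward induction gives $\Delta(R_x)=\gamma x-\binom{N-x+1}{2}$ and $U(R_x)=\gamma(x-1)$ for $x<n$.

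Item 2 follows by induction on writing (\ref{eq:U}) as
\begin{align*}
U(x,e)=-\gamma+rU(x+1,e^{(1)})+p\min\{U(x+1,e^{(1)}),\,|e|+c(x)\}.
\end{align*}
As $U(R_1)=0$, it implies the bounds in item 3. Finally, by items 1 and 2, $\Delta$ is negative in the first $n-1$ steps of the recursion from $(1,e+\one)$. If $e_n=0$, these steps end at $R_n$, so $U(1,e+\one)=U(R_n)-\gamma(n-1)=0$.
\end{proof}

Write $\Delta=\Delta(x,e)$. We define the \textit{regret} $\rho$ of updating the slow user, and of decision $k\in\{1,\dots,n+1\}$, by
\begin{align}
\rho_{\rm slow}&=(-\Delta)^++U(1,e+\one),\nonumber\\
\rho_k&=\Lambda\Delta^++\sum_{i<k}(e_i-e_k)+\binom k2+U(x+1,e^{(k)})-U(x+1,e^{(1)}). \label{eq:regret}
\end{align}
All regrets are nonnegative. Since $e^{(k+1)}\ge e^{(k)}$, we also have $\rho_{k+1}\ge\rho_k+1$.

\begin{lemma}\label{lem:regret}
In every steady state, $E|\bX|=J_0+E\rho$, where $J_0=\binom{N+1}{2}+\gamma$.
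\end{lemma}
\begin{proof}
Let $h(x,e)=\sum_k\binom{e_k}{2}+U(x,e)$, and let $h'$ be its value in the next slot. The sum of $c(T)$ and the change in $\sum_k\binom{e_k}{2}$ is $c(x)+|e|$ if the slow user is updated. Under decision $k$ it is $\sum_{i<k}(e_i-e_k)+\binom k2$, because $T=N+e_k-k$. By (\ref{eq:U}), in both cases
\begin{align*}
\rho=c(T)-\gamma+h'-h+(\Lambda-p)\Delta^+.
\end{align*}
The last term has mean zero, since $\Lambda$ is independent of the state. The function $h$ has polynomial growth, so $Eh'=Eh$. Lemma~\ref{lem:served} gives $Ec(T)=E|\bX|-\binom{N+1}{2}$.
\end{proof}

We will need the regret caused by a miss of the head. For this purpose, put
\begin{align*}
L(R_x)=1\ \ (x<n),\qquad L(R')=2,\qquad L(R_n)=2+2p,\qquad L(R_x)=1+p\ \ (x\ge N).
\end{align*}

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item A decision that is not normal has regret at least one. A normal decision in a regular state leads to a regular state, as do $2n$ consecutive normal decisions from any state.
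\item Let the state be regular, with no miss. Updating the slow user if $\Lambda=1$ and $x\ge n$, and the head otherwise, has regret zero. Deferring has regret $\theta$. Every other decision has regret at least one.
\item Let the state be regular, and let only the head miss. If $\Lambda=1$ and $x\ge n$, then $\rho_{\rm slow}=0$. Otherwise $L\le\rho_2\le L+\theta$. In each case, any other available decision has regret larger by at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Updating the head takes $R_x$ to $R_{x+1}$ and $R'$ to $R_2$. Updating the slow user takes $R_n$ to $R'$, and takes $R_x$ with $x\ge N$ to $R_1$.

Among $2n$ consecutive normal decisions, the slow updates are at least $n$ slots apart. So there are at most two, and every fast user is updated. Afterwards, the $e_1$ ages below $f_1=n+e_1$ that no fast user holds correspond exactly to slow updates. If $e_1\le1$, the shape is some $R_x$. If $e_1=2$, these two ages must be $1$ and $n+1$, and the shape is $R'$.

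In a regular state put $d=e_1-e_2+1$, which is $2$ in $R_n$ and $R'$, and $1$ otherwise. The shape $(x+1,e^{(2)})$ is $R_{x+1}$ with $d$ added to the first entry of $e$. By (\ref{eq:U}),
\begin{align}
\Delta(x+1,e^{(2)})=\Delta(R_{x+1})-d,\qquad
\rho_2=\Lambda\Delta^++d+p\min\{d,\Delta(R_{x+1})^+\}. \label{eq:second}
\end{align}
All claims about regrets now follow from (\ref{eq:regret}), Lemma~\ref{lem:U}, and $\rho_{k+1}\ge\rho_k+1$.
\end{proof}

\subsection{Encoding a knapsack instance}\label{sec:encode}
The input of the reduction consists of positive integers $a_1,\dots,a_m$ with $m\ge5$, a set $S_0\subseteq[m]=\{1,\dots,m\}$, and an integer $0\le K\le2^ma([m])$. Here $a(S)=\sum_{l\in S}a_l$. The question is whether
\begin{align}
F=\sum_{S\subseteq[m]}\bigl(a(S_0)-a(S)\bigr)^+ \label{eq:F}
\end{align}
exceeds $K$.

This question is \#P-hard under Turing reductions. Indeed, it is \#P-hard to count the sets $S$ with $a(S)\le\beta$ for a given positive integer $\beta$ (the problem \#Knapsack; see, e.g., \cite{df}). That count is $F_{\beta+1}-F_\beta$, where $F_\beta=\sum_S(\beta-a(S))^+$. To obtain $F_\beta$, append five items of size $\beta$, let $S_0$ consist of one of them, and run a binary search on $K$.

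\textbf{Scales}: Let $n=2m+6$. The notation $O^*(\cdot)$ hides a factor of at most $2^{n^{c_0}}$, where $c_0$ is an absolute constant. These factors do not depend on the sizes $a_l$ or on the small parameters defined next. Put
\begin{align*}
\xi=2^{-n^{c_1}},\qquad\eta=\xi/a([m]),
\end{align*}
where the integer constant $c_1$ is sufficiently large compared with $c_0$. Choose a rational $p$ with $0<\theta\le\eta\xi$ by bisection.

\textbf{A linear form}: Let $\lambda=r/p$ and $\alpha=1-2p^2$. For a vector $\sigma=(\sigma_0,\dots,\sigma_{n-1})$, with indices modulo $n$, define the rotation $(\tau\sigma)_i=\sigma_{i+1}$ and
\begin{align*}
C(\sigma)=\frac\alpha p\,\sigma_0+\Bigl(2+p+\frac\alpha p\Bigr)\sum_{i=1}^\infty\lambda^i\sigma_i=\sum_{i=0}^{n-1}w_i\sigma_i.
\end{align*}
Then
\begin{align}
pC(\sigma)=rC(\tau\sigma)+r(2+p)\sigma_1+\alpha\sigma_0. \label{eq:C}
\end{align}
We have $1/2<\lambda<2/3$ and $2.99<2+p+\alpha/p<3.07$. The weights $w_1,\dots,w_{n-1}$ decrease geometrically, and $w_0>0.37$ while $w_6<0.28$. Consequently,
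\begin{align}
w_i-w_j\ge2^{-n}\quad\text{whenever $i<j$ and $6\le j\le n-1$.} \label{eq:w}
\end{align}

\textbf{Arrangements}: Each fast user gets a \textit{value}. Six users get the value zero. For each $l\in[m]$, two users get the values
\begin{align*}
l\qquad\text{and}\qquad l+\frac{\eta a_l}{w_{2l+4}-w_{2l+5}}=l+O^*(\xi).
\end{align*}
Let $\bar y\ge1$ be the mean of the $n$ values. The \textit{arrangement} $\sigma$ of a state lists the values from the oldest fast user to the youngest. Let $\Omega$ be the set of all $n!/6!$ arrangements, and let $s_i$ exchange entries $i$ and $i+1$. Updating the head replaces $\sigma$ by $\tau\sigma$, and updating the second-oldest fast user replaces it by $\tau s_0\sigma$. Updating the slow user leaves it unchanged.

For $S\subseteq[m]$, let $\sigma^S$ have zeros in positions $0,\dots,5$ and the $l$-th pair in positions $2l+4,2l+5$, with the larger value first exactly when $l\in S$. We call these $2^m$ arrangements \textit{critical}. Every orbit of $\tau$ has $n$ elements, at most one of which is critical. We have
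\begin{align}
C(\sigma^S)&=C(\sigma^\emptyset)+\eta\,a(S),\label{eq:crit}\\
C(\sigma)&\ge C(\sigma^\emptyset)+2^{-n}-O^*(\xi)\quad\text{if $\sigma$ is not critical.}\label{eq:noncrit}
\end{align}
To see (\ref{eq:noncrit}), round the values down to integers. A rounded arrangement other than the rounded $\sigma^\emptyset$ has entries $\sigma_i>\sigma_j$ with $i<j$ and $j\ge6$. Exchanging them lowers $C$ by at least $2^{-n}$, by (\ref{eq:w}). Repeating this step ends at the rounded $\sigma^\emptyset$.

\textbf{Constants}: Define
\begin{align*}
\kappa&=np-p+r,& \frac1\chi&=n\Bigl[\frac1{p-r}-\frac{\kappa\lambda^n}{p^2(1-\lambda^n)}\Bigr],&\mu&=\frac{\chi n}{|\Omega|(np+r)},\\
b&=\bar y\Bigl(1+p+\sum_iw_i\Bigr),& z_1&=C(\sigma^{S_0})-\mu\eta\bigl(K+\tfrac12\bigr),&\omega&=\frac{Npb-\bar y}{np+r}-z_1.
\end{align*}
For $n\ge16$ we have $4n\le1/\chi\le5n$. Hence $0<2^m\mu\le1/2$ and $1/\mu=O^*(1)$. The minimum $C(\sigma^\emptyset)$ is at most the orbit average $\bar y\sum_iw_i$, and $Np\ge np+r\ge10$. It follows that $\omega\ge1.5\bar y-\xi\ge1$. Also, $\omega=O^*(1)$.

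\textbf{Rates}: Put $\varepsilon=\theta/\omega\le\eta\xi$. A fast user with value $y$ gets the arrival rate
\begin{align*}
1-\varepsilon y-\varepsilon^2.
\end{align*}
All $N$ rates lie in $(3/5,1)$. They and the constants above are rational numbers computable in polynomial time.

\subsection{Solving the first-order problem}
For a set $\cA$ of critical arrangements, define $z=z(\cA)$ and $g=g(\cA)$ by
\begin{align}
z=z_1+\mu\sum_{\sigma\in\cA}\bigl(z-C(\sigma)\bigr),\qquad g=npb-\kappa(z+\omega). \label{eq:zg}
\end{align}
Since $\mu|\cA|\le1/2$, the solution is unique, and $z=C(\sigma^\emptyset)+O^*(\xi)$.

\begin{define}
The algorithm $\pi_\cA$ updates the slow user if $\Lambda=1$ and either $x\ge N$ or the shape is $R_n$. The one exception is that it defers in $R_n$ if the arrangement is in $\cA$ and the head has a packet. In all other cases it updates the oldest fast user with a packet, and idles if there is none.
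\end{define}

We will show that $\pi_\cA$ has mean total age $J_0+\varepsilon g(\cA)+O^*(\varepsilon^2)$. The proof needs a function $H$ on $\Omega$ that measures the long-term cost of the cyclic order. Write $\nabla H(\sigma)=H(s_0\sigma)-H(\sigma)$. For the decision of $\pi_\cA$, or a deferral, in a regular state with no miss, define the \textit{charge}
\begin{align*}
\Gamma=\begin{cases}
0&\text{if the slow user is updated;}\\
\omega&\text{if the BS defers;}\\
\sigma_0\bigl(L+\nabla H(\sigma)\bigr)&\text{otherwise.}
\end{cases}
\end{align*}
In units of $\varepsilon$, the last line is the expected cost of a miss of the head.

\begin{lemma}\label{lem:first}
For every $\cA$ there are a rotation-invariant function $H=O^*(\xi)$ on $\Omega$ and a function $v=O^*(1)$ on regular states with the following properties, where $v'$ denotes the value of $v$ in the next slot.
\begin{enumerate}
\item In every regular state, given that there is no miss, $E[\Gamma+v'-v]=g(\cA)$ under $\pi_\cA$.
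\item In shape $R_n$ with a noncritical arrangement, $\Gamma+v'$ is larger for deferring than for updating the slow user.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u_0=p(b-z-\omega)$. Define $u$ on $\Omega$ to be $u_0+\chi(z-C(\sigma))$ on the orbit of each $\sigma\in\cA$, and $u_0$ elsewhere. By (\ref{eq:zg}) and the definition of $\omega$, the mean of $u$ over $\Omega$ is
\begin{align*}
u_0+(np+r)(z-z_1)=\bar y-g.
\end{align*}
Thus $n(u-\bar y+g)$ has mean zero and is $O^*(\xi)$.

\textit{Step 1: the function $H$.} Consider the continuous-time chain that jumps from $\sigma$ to $s_i\sigma$ at rate $\sigma_i$. The rates into $\sigma$ sum to $\sum_i\sigma_{i+1}$, which equals the total rate out. So the uniform distribution is invariant. The chain commutes with $\tau$ and induces a chain on orbits.

Any orbit can be reached from any other in at most $n^2$ jumps. To do so, move the nonzero entries forward one at a time, each to its target place relative to the zeros and the entries already placed. Each of these jumps has rate at least one, and the total rate is at most $n^2$. Hence the mean time to hit a fixed orbit is $O^*(1)$. Let $-H(\sigma)$ be the expected integral of $n(u-\bar y+g)$ until that time. Then $H=O^*(\xi)$ is rotation-invariant, and
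\begin{align*}
\sum_i\sigma_i\bigl(H(s_i\sigma)-H(\sigma)\bigr)=n\bigl(u(\sigma)-\bar y+g\bigr).
\end{align*}
The equation also holds on the fixed orbit, because both sides have mean zero. It says that $\sigma_0(1+\nabla H(\sigma))-g-u(\sigma)$ sums to zero on each orbit. So there is $\varphi=O^*(1)$ with
\begin{align*}
\sigma_0\bigl(1+\nabla H(\sigma)\bigr)-g+\varphi(\tau\sigma)-\varphi(\sigma)=u(\sigma).
\end{align*}

\textit{Step 2: equations on one orbit.} We seek $v=\varphi+\tilde v$. The reduced charge $\Gamma-g+\varphi'-\varphi$ equals $-g$ for a slow update, $u+\omega-\sigma_0(1+\nabla H)$ for a deferral, and $u+(L-1)\sigma_0$ otherwise. Property 1 asks that $\tilde v$ equal the expectation of the reduced charge plus $\tilde v'$.

Fix an orbit $\{\tau^j\sigma\}$, on which $u$ is constant. For the arrangement $\tau^j\sigma$, let $\tilde v$ be $V_j$ in shape $R_n$ and $Y_j$ in all shapes $R_x$ with $x\ge N$. Let it be $(n-x)u+V_{j+n-x}$ in $R_x$ for $x<n$, and $\sigma_j+(n-1)u+V_{j-1}$ in $R'$. Property 1 then holds whenever $x<n$. Put
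\begin{align}
P_j=(n-1)u-g+V_{j-1},\qquad D_j=(u+\omega-\sigma_j+Y_{j+1})-(\sigma_j+P_j). \label{eq:PD}
\end{align}
The excess of $\Gamma+v'$ for a deferral over a slow update is $D_j-\sigma_j\nabla H(\tau^j\sigma)$. Let $\tilde D_j=0$ if $\tau^j\sigma\in\cA$, and $\tilde D_j=D_j$ otherwise. The head of a critical arrangement has value zero, so the remaining requirements of property 1 are
\begin{align*}
Y_j&=pP_j+r(u+p\sigma_j+Y_{j+1}),\\
V_j&=r\bigl(u+(1+2p)\sigma_j+Y_{j+1}\bigr)+p\bigl(u+\omega-\sigma_j+Y_{j+1}-\tilde D_j\bigr).
\end{align*}
By (\ref{eq:PD}), the first is equivalent to
\begin{align}
Y_j-Y_{j+1}=u+p\omega-p(1+p)\sigma_j-pD_j, \label{eq:Y}
\end{align}
and also to $Y_j-P_j=r(D_j-\omega+(2+p)\sigma_j)$. Since $r(1+2p)-p=\alpha$, the second reads $P_{j+1}-Y_{j+1}=nu-g+\alpha\sigma_j+p\omega-p\tilde D_j$. Given the first, it is therefore equivalent to
\begin{align}
p\tilde D_j=rD_{j+1}+r(2+p)\sigma_{j+1}+\alpha\sigma_j+nu-g+(p-r)\omega. \label{eq:D}
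\end{align}
It suffices to find an $n$-periodic solution $D=O^*(1)$ of (\ref{eq:D}) for which the right side of (\ref{eq:Y}) sums to zero over a period. Then (\ref{eq:Y}) with $Y_0=0$ defines $Y$, and (\ref{eq:PD}) defines $P$ and $V$. All of them are $O^*(1)$.

\textit{Step 3: the solution.} Suppose that the orbit avoids $\cA$. Take $D_j=C(\tau^j\sigma)-z$. Then (\ref{eq:D}) follows from (\ref{eq:C}) and $nu_0-g=-(p-r)(z+\omega)$. The zero-sum condition is the definition of $u_0$.

Suppose instead that $\sigma\in\cA$, and write $u=u_0+u_1$ with $u_1=\chi(z-C(\sigma))$. For $0\le j\le n$ put
\begin{align*}
\delta_j=nu_1\Bigl[\frac1{p-r}-\frac{\kappa\lambda^{n-j}}{p^2(1-\lambda^n)}\Bigr].
\end{align*}
Take $D_j=C(\tau^j\sigma)-z+\delta_j$ for $1\le j\le n$, and extend $D$ periodically. We have $p\delta_j=r\delta_{j+1}+nu_1$ for $0\le j<n$. So for these $j$ the right side of (\ref{eq:D}) is $p(C(\tau^j\sigma)-z+\delta_j)$. This is $pD_j$ for $1\le j<n$. For $j=0$ it is zero, as required, because $\delta_0=u_1/\chi$. The zero-sum condition holds since
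\begin{align*}
\frac pn\sum_{j=1}^n\delta_j=\frac{np-\kappa}{p-r}\,u_1=u_1.
\end{align*}
This proves property 1. Finally, $\delta_j=O^*(\xi)$. By (\ref{eq:noncrit}), the excess of a deferral at a noncritical arrangement is at least $2^{-n}-O^*(\xi)>0$, which is property 2.
\end{proof}

\subsection{Deriving the minimum average age}
We now return to the actual network. A stationary algorithm is \textit{$\cA$-consistent} if, in shape $R_n$ with a critical arrangement and with all $N$ packets present, it defers exactly when the arrangement is in $\cA$. Its other decisions are unrestricted.

\begin{theorem}\label{thm:expansion}
For every $\cA$,
\begin{align*}
J^*\le J_0+\varepsilon g(\cA)+O^*(\varepsilon^2).
\end{align*}
If some age-optimal stationary algorithm is $\cA$-consistent, then also
\begin{align*}
J^*\ge J_0+\varepsilon g(\cA)-O^*(\varepsilon^2).
\end{align*}
\end{theorem}
\begin{proof}
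Take $H$ and $v$ from Lemma~\ref{lem:first}, and set $v=0$ on irregular states. Let $\Phi=H+\varepsilon v$, so that $|\Phi|\le1/8$, and let $Z=\rho+\Phi'-\Phi$. By Lemma~\ref{lem:regret}, $E|\bX|=J_0+EZ$ in every steady state. A normal decision leaves $H$ unchanged, and any other decision has $\rho\ge1$. Hence, for every state and decision,
\begin{align}
Z\ge-O^*(\varepsilon). \label{eq:Zlow}
\end{align}

\textit{Upper bound.} In a slot with no miss, $\pi_\cA$ makes a normal decision. So $2n$ consecutive such slots update all fast users. The slow age is dominated by $N$ plus a geometric variable. By tightness, $\pi_\cA$ has a steady state, in which $P[f_1>2nj]\le(O^*(\varepsilon))^j$ for all $j\ge1$.

The algorithm updates the slow user only if $x\ge n$, and passes over its packet only if $x\le n$. Lemma~\ref{lem:U} and (\ref{eq:regret}) thus give $|Z|=O^*(f_1)$. The event of two or more misses in slots $t-4n,\dots,t$ therefore contributes $O^*(\varepsilon^2)$ to $E|Z(t)|$.

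Fix a regular state. By Lemma~\ref{lem:regular} and $\theta=\varepsilon\omega$, there are the following cases.
\begin{itemize}
\item There is no miss. This has probability $1-O^*(\varepsilon)$, and $Z=\varepsilon(\omega\,1\{\text{deferral}\}+v'-v)$.
\item Only the head misses. This has probability $\varepsilon\sigma_0+O^*(\varepsilon^2)$. If $\Lambda=1$ and $x\ge n$, then $Z=O^*(\varepsilon)$. Otherwise $Z=L+\nabla H(\sigma)+O^*(\varepsilon)$.
\item Exactly one fast user misses, and it is not the head. This has probability $O^*(\varepsilon)$, and $Z=O^*(\varepsilon)$.
\item Several fast users miss. This has probability $O^*(\varepsilon^2)$, and $Z=O^*(1)$.
\end{itemize}
The last two cases contribute $O^*(\varepsilon^2)$ to the conditional mean of $Z$. By Lemma~\ref{lem:first}, the first two contribute
\begin{align}
\varepsilon E[\Gamma+v'-v\mid\text{no miss}]+O^*(\varepsilon^2)=\varepsilon g(\cA)+O^*(\varepsilon^2). \label{eq:two}
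\end{align}

It remains to consider an irregular state in slot $t$ with at most one miss in slots $t-4n,\dots,t$. By Lemma~\ref{lem:regular}, a miss occurred in one of the slots $t-2n,\dots,t-1$. It occurred in a regular state, with some shape $(x,e)$, and led to $(x+1,e^{(2)})$. From there $\pi_\cA$ returns to a regular state by updating the head, possibly after one slow update if $x+1\ge N$. These decisions are normal. They also have zero regret. Indeed, by (\ref{eq:second}), $\Delta(x+1,e^{(2)})$ is negative if $x+1\le n$ and nonnegative otherwise; the last entry of $e^{(2)}$ is zero; and $\Delta<0$ after a slow update. So $Z(t)=O^*(\varepsilon)$ on this event, whose probability is $O^*(\varepsilon)$.

Irregular states have total probability $O^*(\varepsilon)$. Hence $EZ=\varepsilon g(\cA)+O^*(\varepsilon^2)$ under $\pi_\cA$, which proves the upper bound.

\textit{Lower bound.} Let $\pi$ be age-optimal, stationary, and $\cA$-consistent. It is non-idling, so it has a steady state. The upper bound gives $E\rho=J^*-J_0=O^*(\varepsilon)$. By item 1 of Lemma~\ref{lem:regular}, the state is irregular with probability at most $2nE\rho=O^*(\varepsilon)$. By (\ref{eq:Zlow}), irregular states contribute at least $-O^*(\varepsilon^2)$ to $EZ$. The same is true of the last two cases above.

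In the first two cases, $Z$ is at least as large under $\pi$ as under $\pi_\cA$. With no miss, a different decision is either a deferral at a noncritical arrangement, covered by property 2 of Lemma~\ref{lem:first}, or has regret at least one. When only the head misses, a different decision has regret larger by at least $1/2$. Since $|\Phi|\le1/8$, the change in $\Phi'$ cannot offset these extra regrets. The lower bound now follows from (\ref{eq:two}).
\end{proof}

\subsection{Hardness of one decision}

\begin{theorem}\label{thm:hard}
For rational arrival rates $p_1,\dots,p_N\in(3/5,1)$ written in binary, both of the following problems are \#P-hard under polynomial-time Turing reductions.
\begin{enumerate}
\item Given the rates and a state that is a permutation of $(1,\dots,N)$, find a decision that some age-optimal stationary algorithm makes in this state when every user has a packet.
\item Given the rates and an integer $k$ in unary, compute $J^*$ within $2^{-k}$.
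\end{enumerate}
\end{theorem}
\begin{proof}
Build the network of Section~\ref{sec:encode}, and write $C_0=C(\sigma^{S_0})$. The function
\begin{align*}
\psi(z)=z-\mu\sum_{S\subseteq[m]}\bigl(z-C(\sigma^S)\bigr)^+
\end{align*}
is continuous and piecewise linear, with slopes in $[1/2,1]$. Let $z^*$ solve $\psi(z^*)=z_1$. By (\ref{eq:F}) and (\ref{eq:crit}),
\begin{align*}
\psi(z^*)-\psi(C_0)=\mu\eta\bigl(F-K-\tfrac12\bigr).
\end{align*}
As $F$ and $K$ are integers,
\begin{align}
|z^*-C_0|\ge\mu\eta/2,\qquad\text{and}\qquad z^*>C_0\iff F>K. \label{eq:margin}
\end{align}
Subtracting (\ref{eq:zg}) from the equation for $z^*$ gives
\begin{align}
(1-\mu|\cA|)\bigl(z^*-z(\cA)\bigr)=\mu\sum_{\sigma^S\notin\cA}\bigl(z^*-C(\sigma^S)\bigr)^++\mu\sum_{\sigma^S\in\cA}\bigl(C(\sigma^S)-z^*\bigr)^+. \label{eq:loss}
\end{align}
Hence $\max_\cA z(\cA)=z^*$, and $g^*=\min_\cA g(\cA)$ equals $npb-\kappa(z^*+\omega)$.

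Let $\bx$ be a state with shape $R_n$ and arrangement $\sigma^{S_0}$. It is a permutation of $(1,\dots,N)$, and its oldest user is the head. Take any age-optimal stationary algorithm. The states with shape $R_n$ and a given critical arrangement differ only by a permutation of six users with equal rates. For each critical arrangement choose one representative state, with $\bx$ representing $\sigma^{S_0}$. For the arrival vector with all packets present, copy the decision at the representative to the other states through these permutations. By Lemma~\ref{lem:acoe}, the new algorithm is still age-optimal. It is $\cA$-consistent for some $\cA$, and its decision at $\bx$ is unchanged. Theorem~\ref{thm:expansion} yields
\begin{align}
J^*=J_0+\varepsilon g^*+O^*(\varepsilon^2),\qquad g(\cA)-g^*=O^*(\varepsilon). \label{eq:final}
\end{align}

Suppose that $\sigma^{S_0}\notin\cA$ although $z^*>C_0$, or that $\sigma^{S_0}\in\cA$ although $z^*<C_0$. Then (\ref{eq:margin}) and (\ref{eq:loss}) give $g(\cA)-g^*\ge\kappa\mu^2\eta/2$. This contradicts (\ref{eq:final}), since $\varepsilon\le\eta\xi$ and $1/\mu=O^*(1)$. Therefore, in state $\bx$ with all packets present, every age-optimal stationary algorithm updates the oldest user if and only if $F>K$. This proves the first claim.

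For the second claim, let $\tilde J=J_0+\varepsilon(npb-\kappa(C_0+\omega))$, a rational number computable in polynomial time. By (\ref{eq:final}),
\begin{align*}
\tilde J-J^*=\varepsilon\kappa(z^*-C_0)+O^*(\varepsilon^2).
\end{align*}
By (\ref{eq:margin}), this difference has absolute value at least $\varepsilon\kappa\mu\eta/4$, and it is positive exactly when $F>K$. That bound is a positive rational of polynomial length. So polynomially many bits of $J^*$ decide whether $F>K$.
\end{proof}

Stationarity is needed in the first problem. The average age ignores any finite number of slots, so a time-varying age-optimal algorithm may begin with any decision. The second problem concerns the optimum over all algorithms. In both problems, the running time includes any preprocessing of the rates.

\section{Conclusion}
We studied the unweighted total age in a no-buffer broadcast network with independent Bernoulli arrivals of rates in $(0,1)$. The Whittle index algorithm is exactly optimal precisely when the rates are equal, and it always loses at most $24/p_{\min}^2$. For general rates written in binary, no polynomial-time stationary rule removes this loss in every network unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$. Our reduction uses many distinct rates and exponentially small differences in age. The complexity for a fixed number of distinct rates, and for inverse-polynomial additive error, is not settled here.

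\end{document}
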